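\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\DeclareMathOperator{\softmax}{softmax}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\err}{err}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\negl}{d^{-\omega(1)}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Sharp Memory Threshold for One-Pass Learning of\\ Sequence Single-Index Models and Attention}
\author{Claude}
\date{Autonomous unpublished manuscript}

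\begin{document}
\maketitle

\begin{abstract}
We determine how much memory is needed to learn attention at the statistical rate from a stream of sequences of $L$ Gaussian tokens in $\R^d$, where $L$ is any polynomial in $d$. For a tied rank-one softmax head, $\tilde O(d)$ noisy examples identify the weights, and storing them takes $\tilde O(d^2L)$ bits. We prove that every one-pass learner with at most $d^{2-\eps}L$ bits needs $d^{1-o(1)}L$ examples. Spherical SGD on linear attention attains this rate with $\tilde O(d)$ bits. Thus memory does not improve the sample exponent until it is large enough to hold a whole training set. For a product of $H$ heads, the same threshold separates $\tilde O(d)$ examples from at least $d^{1-o(1)}L^H$. Both bounds follow from a general theorem on sequence single-index models: below $d^{2-\eps}L$ bits, the sample size is bounded below in terms of the low-degree Hermite weight of the label alone. The bounds are unconditional, and hold for every architecture, positional encoding, loss and optimizer.
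\end{abstract}

The number of parameters of an attention layer does not depend on the length of its input, and its statistical complexity depends on it at most logarithmically \cite{edelman,trauger,yang}. These guarantees concern empirical risk minimization. Large sequence models are instead trained in close to a single pass, by an algorithm that keeps its weights and optimizer state and discards the data. It is natural to ask whether such an algorithm can also be insensitive to the sequence length.

Arnaboldi, Loureiro, Stephan, Krzakala and Zdeborov\'a \cite{source} studied one-pass training in the \emph{sequence single-index} (SSI) model, building on \cite{cui,troiani}. Here the label of a Gaussian sequence $X\in\R^{L\times d}$ depends only on the $L$ projections $Xw_\star$. The main example is tied attention,
\begin{equation}\label{eq:attention}
 X\longmapsto R\big[\softmax\big(Xw_\star w_\star^\top X^\top\big)\big],
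\end{equation}
where $R$ is a reduction map. They showed that at fixed $L$ the cost of SGD is governed by a \emph{sequence information exponent} (SIE), and that tied weights can beat untied ones by a power of $L$. They also showed that positional encoding can shorten the escape from initialization. These results compare particular students. They leave open the best dependence on $L$ that one-pass training can achieve, and whether a larger or better designed student could remove it.

We answer these questions when $L$ grows polynomially with $d$. The only restriction we place on the student is the number $M$ of bits it carries from one example to the next.

\paragraph{Main results ---}
\begin{itemize}
\item We prove a memory--sample lower bound for all noisy SSI models that are Lipschitz in the sup norm and have no privileged position (Theorem~\ref{thm:main}). A learner with $M\le d^{2-\eps}L$ needs about $d/\Lambda$ sequences, where $\Lambda$ is the Hermite weight of the label at bounded degrees. In this class $\Lambda\le d^{o(1)}/L$, whatever the SIE.
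\item For a softmax head of the form \eqref{eq:attention}, both exponents are sharp (Theorem~\ref{thm:attention}). The optimal sample size is $d^{1+o(1)}L$ for all $d^{1+\eps}\le M\le d^{2-\eps}L$, where SGD on linear attention attains it. It drops to $\tilde O(d)$ at $M=\tilde O(d^2L)$.
\item For a product of $H$ heads, crossing the same threshold changes the sample size by a factor of at least $d^{-o(1)}L^H$, and the power $H$ is optimal. So no fixed polynomial in $L$ bounds the price of discarding the data.
\end{itemize}

\paragraph{Further related works ---}
For a single token, the information exponent governs online SGD \cite{benarous}, and the generative exponent governs statistical query and low-degree algorithms \cite{damian}. Defilippis et al.\ \cite{nse} found large gaps for message passing at generative exponent two, under high noise or large width. Gradient dynamics for attention that retrieves one token are analyzed in \cite{marion,zucchet}, and \cite{zucchet} finds a plateau that grows with the sequence length. Multiple-instance learning is an older problem of the same kind, whose statistical complexity is logarithmic in the bag size \cite{sabato}. That small influences force small low-degree weight is the principle of Benjamini, Kalai and Schramm \cite{bks}; see \cite{kms} for Gaussian space. Lemma~\ref{lem:bks} is a simple instance of it.

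Memory--sample lower bounds go back to \cite{svw,raz}. The extractor method \cite{grt}, adapted to noisy labels in \cite{gklr}, gives memory bounds of product form. It loses constants in the exponent of the sample size, which is the quantity we need exactly. For Gaussian regression there are bounds for learners with up to order $d^2$ bits \cite{ssv,openai}. Trade-offs for planted problems, including nearly quadratic memory bounds, appear in \cite{dudeja,ghps,memstat}. Closest in form is the work of Brown, Bun and Smith \cite{bbs}. On other tasks, they show that a learner with a near-minimal sample must essentially store it, with a bound that decays in inverse proportion to the sample size. Our bound is superquadratic in $d$, and does not decay while the sample grows by a factor of almost $L^H$. Streaming bounds for \emph{evaluating} attention \cite{streamatt} concern a different problem. We know of no earlier sharp memory threshold for learning its weights.

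\section{Setting and definitions}

All objects may depend on $d$, and $L\le d^{O(1)}$ throughout. The notation $\tilde O$ hides powers of $\log d$. We rescale the conventions of \cite{source} so that $w_\star$ is a unit vector.

\begin{assumption}[Data distribution]\label{as:data}
The direction $w_\star$ has the uniform law $\sigma$ on $\mathbb S^{d-1}$. Given $w_\star$, the samples $(X_t,y_t)$ are i.i.d., and $X_t\in\R^{L\times d}$ has independent $\mathcal N(0,1)$ entries. The law of $y_t$ given $X_t$ depends only on $z=X_tw_\star$, and has density $1+\phi_y(z)$ with respect to the marginal law of the label.
\end{assumption}

Labels may take values in any measurable space. Expectations and $L^p$ norms of functions of $z$ refer to $z\sim\mathcal N(0,I_L)$. Note that $\E\phi_y=0$ for each $y$.

\begin{assumption}[Content-based labels]\label{as:link}
The functions $\phi_y$ are locally Lipschitz. There are $B=d^{o(1)}$ and a constant $C$ such that, for all $y$, $z$ and $l\le L$,
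\[
\text{\rm(i) } \frac1B\le 1+\phi_y(z)\le B,\qquad
\text{\rm(ii) } |\nabla\phi_y(z)|_1\le B(1+|z|_\infty)^C,\qquad
\text{\rm(iii) } \E|\partial_l\phi_y|\le \frac BL .
\]
\end{assumption}

Condition (i) says that the label is noisy. Condition (ii) is natural for attention, because softmax is $2$-Lipschitz from $\ell_\infty$ to $\ell_1$ at every length \cite{edelman}. Condition (iii) says that no position is privileged. It follows from (ii), after enlarging $B$, whenever $\phi_y$ is invariant under a transitive group of permutations of the tokens.

\begin{definition}[One-pass learner]
A learner with $M$ bits and $n$ samples has states $S_0,\dots,S_n\in\{0,1\}^M$, where $S_0$ is fixed and $S_t=\Phi_t(S_{t-1},X_t,y_t)$. It outputs a unit vector $\hat w(S_n)$. The maps $\Phi_t$ and $\hat w$ are arbitrary measurable functions, and may depend on a random seed that is not charged to the memory.
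\end{definition}

Time and workspace within a step are unlimited. The definition includes one-pass SGD and its minibatch, momentum and adaptive variants, on any model, provided that the parameters and buffers fit in $M$ bits.

\begin{definition}[Low-degree weight]
Let $f^{\le K}$ be the projection of $f$ on the polynomials of total degree at most $K$. We set $\Lambda_K=\sup_y\|\phi_y^{\le K}\|_2^2$.
\end{definition}

The SIE records the first degree at which the link has a nonzero coefficient. When $L$ grows, the size of the coefficients matters as well, and this is what $\Lambda_K$ measures.

\section{The sample complexity of one-pass learning}

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:data} and~\ref{as:link} hold, and fix $\eps\in(0,1)$. Suppose that $n\le d^{O(1)}$ and that, for each fixed $K$, we have $n\Lambda_K\le d^{1-\eps}$ for all large $d$. Then every one-pass learner with $n$ samples and
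\[
 M\le d^{2-\eps}L
\]
bits satisfies $|\ip{\hat w}{w_\star}|\le d^{-\eps/5}$ with probability $1-\negl$.

Moreover, $\Lambda_K\le d^{o(1)}/L$ for each fixed $K$. In particular, the conclusion holds whenever $n\le d^{1-2\eps}L$.
\end{theorem}

The proof is in Appendix~\ref{app:main}. The learner also cannot predict without estimating $w_\star$.

\begin{corollary}
In the setting of Theorem~\ref{thm:main}, let $g\in L^2$ and let $X$ be a fresh sequence. Every predictor of $g(Xw_\star)$ computed from $S_n$ and $X$ has mean squared error at least $(1-o(1))\operatorname{Var}(g)$.
\end{corollary}
\begin{proof}
Draw $w'$ from the posterior of $w_\star$ given $S_n$ and the seed. By \eqref{eq:hermite} below, the best predictor has variance at most $\operatorname{Var}(g)\,\E|\ip{w'}{w_\star}|$. Since $w'$ is a valid output of the learner, Theorem~\ref{thm:main} applies to it.
\end{proof}

\paragraph{Where $d^2L$ comes from ---}
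Storing one token costs about $d$ bits. A learner that knows little about $w_\star$ cannot tell which tokens determined the label, so a stored token is worth about $1/L$ bits of information on $w_\star$. Recovery needs about $d$ such bits. The difficulty is to exclude every better encoding, over a stream that is much longer than the memory.

\paragraph{Outline of the proof ---}
We write the data distribution as a mixture of a low-degree and a high-degree model. The low-degree samples carry about $n\Lambda_K$ bits in total, and we give them to the learner for free. This step yields the exact sample exponent, since for the remaining samples we can afford any polynomial loss.

We then reveal each high-degree sample as a Brownian path. Conditioning on the final state gives these paths a drift of total energy $O(M)$. By Girsanov's formula, the log-likelihood ratio of the final state is controlled by the inner product of this drift with the drift due to $w_\star$. Each term in a fixed moment of the inner product involves only a few samples and a few intermediate states. If those states say little about $w_\star$, all other samples can be replaced by noise, and the inner product is then about $M/(dL)$. An induction on the time scale shows that the intermediate states do say little.

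\section{The role of the sequence length in attention}

Fix $H\ge1$ and let $L=H\ell$, with $\ell$ even. Let $a\in\{\pm1\}^\ell$ be a known vector of values with $\sum_ja_j=0$. Split $z\in\R^L$ into blocks $z^{(1)},\dots,z^{(H)}$ of length $\ell$, and set
\begin{equation}\label{eq:target}
 g_0(u)=\frac1\ell\,\mathbf 1^\top\softmax\big((\log\ell)\,uu^\top\big)\,a,
 \qquad g(z)=\prod_{h=1}^Hg_0\big(z^{(h)}\big),
\end{equation}
where softmax acts on rows. The function $g_0$ is tied attention with a bilinear reduction map. The factor $\log\ell$ keeps the attention focused as the length grows; it amounts to rescaling $w_\star$ in \eqref{eq:attention}. The head retrieves the values of the tokens with the most extreme projections on $w_\star$.

The labels are $y\in\{-2,2\}$ with $\E[y\mid X]=g(Xw_\star)$. For $H=1$ we also allow $y=g(Xw_\star)+\mathcal N(0,1)$. Lemma~\ref{lem:head} shows that $g$ has variance of order one and SIE equal to $2H$.

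\paragraph{Linear attention as a student ---}
Let $X^{(h)}$ be the $h$-th block of rows of $X$, and put $U_h=X^{(h)\top}\diag(a)X^{(h)}$. We train
\begin{equation}\label{eq:student}
 f_w(X)=\frac{w^\top U_1w}{\sqrt\ell}\prod_{h=2}^H\frac{\Tr U_h}{\sqrt{d\ell}}
\end{equation}
by spherical SGD from a uniform initialization:
\begin{equation}\label{eq:sgd}
 w\leftarrow\frac{w-\gamma\Gamma}{|w-\gamma\Gamma|},\qquad
 \Gamma=(I-ww^\top)\nabla_w\big(y-f_w(X)\big)^2 .
\end{equation}
For $H=1$ the student is the linear attention $\ell^{-1/2}\Tr[\diag(a)Xww^\top X^\top]$. We say that a learner \emph{recovers} $w_\star$ if $|\ip{\hat w}{w_\star}|\to1$ in probability.

\begin{theorem}\label{thm:attention}
Consider the target \eqref{eq:target} with $d^{\Omega(1)}\le L\le d^{O(1)}$, and fix $\eps\in(0,1)$.
\begin{enumerate}
\item[(a)] If $M\le d^{2-\eps}L$ and $n\le d^{1-\eps}L^H$, every one-pass learner has $|\ip{\hat w}{w_\star}|\le d^{-\eps/10}$ with probability $1-\negl$.
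\item[(b)] Some learner with $M=\tilde O(d^2L)$ recovers $w_\star$ from $\tilde O(d)$ samples.
\item[(c)] The algorithm \eqref{eq:sgd}, with a suitable $\gamma$ and $M=\tilde O(d)$, recovers $w_\star$ from $\tilde O(d^HL^H)$ samples.
\item[(d)] If $L\ge d^{2H}$, some learner with $M=\tilde O(d^{2H})$ recovers $w_\star$ from $\tilde O(dL^H)$ samples.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:attention}. For one head it gives the following picture.
\begin{center}
\begin{tabular}{lll}
\toprule
Memory & Number of sequences & Attained by\\
\midrule
$d^{1+\eps}\le M\le d^{2-\eps}L$ & $d^{1+o(1)}L$ & SGD on linear attention\\
$M\ge d^{2+\eps}L$ & $\tilde O(d)$ & storing the data\\
\bottomrule
\end{tabular}
\end{center}
For this target the SIE is $2$, which at fixed $L$ corresponds to a rate of $\tilde O(d)$. The dependence on $L$ hidden in that rate is therefore not specific to SGD.

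\paragraph{Positional encoding and untied weights ---}
A trainable positional encoding has $dL$ parameters, and so does the untied network of \cite{source}. With $d^{o(1)}$ bits per parameter, both lie below the threshold. So does a fully connected layer of width $d^{1-2\eps}$ on the flattened sequence, and so does any transformer with $O(d^2)$ parameters. None of them can improve on $d^{1-o(1)}L$. The obstruction is specific to retrieval by content. If the label reads a fixed position, as with the link $\tanh(z_1)$, condition (iii) fails and $\tilde O(d)$ samples suffice at every length.

\paragraph{Scope ---}
The lower bounds concern one pass and noisy labels, and we do not treat data reuse or noiseless labels. The learners in (b) and (d) use exhaustive search; their role is to show that (a) is tight. For $H\ge2$ and $L<d^{2H}$, our bounds below the threshold differ by a power of $d$.

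\appendix

\section{Mathematical preliminaries and notations}

We take $d$ large, and write $|\cdot|$ for Euclidean and Frobenius norms. A quantity is \emph{negligible} if it is $\negl$. An event holds \emph{with overwhelming probability} (w.o.p.) if its complement has negligible probability. Negligible quantities remain so when multiplied by $d^{O(1)}$ or raised to a fixed positive power. All error terms below are uniform in the learner, the label, and the time and token indices.

Throughout, $k=\lceil\log^2d\rceil$. By Markov's inequality, a random variable is w.o.p.\ at most twice its $L^k$ norm.

\subsection{Gaussian analysis}

Let $f^{=j}$ be the Hermite component of total degree $j$ of $f:\R^L\to\R$. For unit vectors $w,w'$ and an orthogonal projection $\Pi$,
\begin{equation}\label{eq:hermite}
 \E f(Xw)f(Xw')=\sum_j\|f^{=j}\|_2^2\ip w{w'}^j,\qquad
 \big\|\E[f(Xw)\mid X\Pi]\big\|_2^2=\sum_j\|f^{=j}\|_2^2|\Pi w|^{2j}.
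\end{equation}
Hypercontractivity states that $\|f\|_p\le p^{K/2}\|f\|_2$ for $p\ge2$ and polynomials $f$ of degree at most $K$. We also use a special case of the Gaussian H\"older inequality \cite[Theorem~1]{cdp}. If the Gram matrix of the unit vectors $w_1,\dots,w_k$ is at most $pI$, and $f\ge0$, then
\begin{equation}\label{eq:cdp}
 \E\prod_{j=1}^kf(Xw_j)\le\|f\|_p^k .
\end{equation}

\subsection{Dominated laws}

The law of a pair $(w,Z)$ is \emph{$(J,\delta)$-dominated} if it is the sum of a measure of mass at most $\delta$ and a measure bounded by $e^J\sigma\otimes\pi$, for some probability law $\pi$. We have $\sigma(|\ip uw|>\eta)\le2e^{-d\eta^2/2}$ for every unit vector $u$. Hence any unit vector $w'$ computed from $Z$ and independent randomness satisfies
\begin{equation}\label{eq:cap}
 \Pr\big(|\ip w{w'}|>\eta\big)\le\delta+2e^{J-d\eta^2/2}.
\end{equation}

\subsection{Sums over distinct indices}

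The next inequality is the device behind the square function estimate of \cite{gpry}.

\begin{lemma}\label{lem:distinct}
For $x\in\R^n$ and even $p$, let $\Delta_p(x)$ be the sum of $x_{t_1}\cdots x_{t_p}$ over ordered tuples of distinct indices. Then
\[
 \Big|\Delta_p(x)-\Big(\sum_tx_t\Big)^p\Big|\le\frac12\Big(\sum_tx_t\Big)^p+C_p|x|^p .
\]
\end{lemma}
\begin{proof}
By Newton's identities, the difference is a fixed linear combination of products of power sums. Each product has total degree $p$ and contains a power sum of degree at least two. For $j\ge2$ we have $|\sum_tx_t^j|\le|x|^j$. So each product is at most $|\sum_tx_t|^{p-j}|x|^j$ in absolute value, for some $2\le j\le p$. Young's inequality concludes.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

We fix the seed, so that learners are deterministic. Set
\[
 \kappa=\frac\eps{10},\qquad r=\lceil d^\kappa\rceil,\qquad D=d^{1-4\kappa},\qquad G=d^{1-5\kappa},\qquad J_i=d^{1-2\kappa}-i\,d^{1-3\kappa}.
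\]
Let $Q$ be the law of $(X,y)$ under which $X$ and $y$ are independent and have their true marginals.

\subsection{Removing the low degrees}

\begin{lemma}\label{lem:bks}
If $K\le\log\log d$, then $\|\partial_l(\phi_y^{\le K})\|_2\le d^{o(1)}/L$ and $\Lambda_K\le d^{o(1)}/L$.
\end{lemma}
\begin{proof}
Let $f=\partial_l\phi_y$ and $f_0=f^{\le K-1}=\partial_l(\phi_y^{\le K})$. By H\"older's inequality and hypercontractivity,
\[
 \|f_0\|_2^2=\E ff_0\le\|f\|_{k/(k-1)}\|f_0\|_k\le\|f\|_1^{1-2/k}\|f\|_2^{2/k}\,k^{K/2}\|f_0\|_2 .
\]
Here $\|f\|_1\le B/L$, while $\|f\|_2$, $k^{K/2}$ and $L^{2/k}$ are at most $d^{o(1)}$. This proves the first claim. The second follows from the Gaussian Poincar\'e inequality, since $\phi_y^{\le K}$ has mean zero.
\end{proof}

This proves the last part of the theorem. For the first part, choose $K=K(d)\to\infty$ so slowly that $K\le\log\log d$ and $n\Lambda_K\le d^{1-\eps}$. If $n\le d^{1-2\eps/3}$, the whole sample has density at most $B^n\le e^G$ with respect to $Q^{\otimes n}$, and \eqref{eq:cap} concludes. We may therefore assume $\Lambda_K\le d^{-\eps/3}$.

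Let $\theta=1/(4B)$. By hypercontractivity, $|\phi_y^{\le K}|\le\theta/2$ w.o.p. Let $\chi_y$ be $\phi_y^{\le K}\mathbf 1\{|\phi_y^{\le K}|\le\theta/2\}$ minus its mean. Then $|\chi_y|\le\theta$ and $\|\chi_y\|_2^2\le\Lambda_K$, and $\|\chi_y-\phi_y^{\le K}\|_2$ is negligible. We obtain an exact mixture of two probability densities,
\begin{equation}\label{eq:mixture}
 1+\phi_y=\theta\Big(1+\frac{\chi_y}\theta\Big)+(1-\theta)(1+\psi_y^0),\qquad \psi^0_y=\frac{\phi_y-\chi_y}{1-\theta},
\end{equation}
with $1/(2B)\le1+\psi_y^0\le2B$.

Put $\psi_y=(\phi_y-\phi_y^{\le K})/(1-\theta)$. This function has no Hermite component of degree at most $K$, and $\|\psi_y-\psi_y^0\|_2$ is negligible. We now keep $\theta$ fixed and enlarge $B$, still with $B=d^{o(1)}$. By Assumption~\ref{as:link}, Lemma~\ref{lem:bks} and hypercontractivity, we can arrange that
\begin{equation}\label{eq:psi}
 \frac2B\le1+\psi_y^0\le\frac B2,\qquad \E|\partial_l\psi_y|\le\frac BL,\qquad \big\||\nabla\psi_y|_1\big\|_k\le\frac B2 .
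\end{equation}
Let $P_w$ be the law with density $1+\psi_y^0(Xw)$ with respect to $Q$.

\subsection{The likelihood ratio of the memory}

Consider a learner with final state $S$. Let $\hat S$ equal $S$ with probability $1/2$, and otherwise be uniform on $\{0,1\}^M$. Let $\hat Q$ be the law of $\hat S$ when the samples come from $Q$. Define
\[
 \err(w)=\sum_{x\in\{0,1\}^M}\big(P_w(S=x)-e^G\hat Q(x)\big)_+ ,
\]
where $P_w(S=x)$ refers to i.i.d.\ samples from $P_w$.

\begin{proposition}\label{prop:key}
For each fixed integer $i\ge0$ there is a negligible $\delta_i$ such that every learner with $M\le d^{2-\eps}L$ bits and at most $r^i$ samples satisfies
\[
 \sigma\{w:\err(w)>\delta_i\}\le e^{-J_i}.
\]
\end{proposition}

\begin{lemma}\label{lem:chain}
Suppose that Proposition~\ref{prop:key} holds for $i$, and that $(w,Z)$ is $(J,\delta)$-dominated. Let $S$ be the final state of an $M$-bit learner, chosen as a function of $Z$ and run on at most $r^i$ fresh samples from $P_w$. Then $(w,(Z,S))$ is $(J+G,\ \delta+\delta_i+e^{J-J_i})$-dominated.
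\end{lemma}
\begin{proof}
From the part of the law bounded by $e^J\sigma\otimes\pi$, remove the pairs $(w,Z)$ with $\err(w)>\delta_i$ for the learner chosen by $Z$. They have mass at most $e^{J-J_i}$. For the other pairs, the law of $S$ is bounded by $e^G\hat Q$ up to mass $\delta_i$, and $\hat Q$ depends only on $Z$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main} from Proposition~\ref{prop:key}]
Draw $n$ samples from each component of \eqref{eq:mixture}, and build the stream by choosing between them with independent coins. Fix the coins, and let $Z$ be the samples from the first component. Under the law of $Z$ given $w_\star$, its likelihood ratio with respect to $Q^{\otimes n}$ has mean at most
\[
 (1+\Lambda_K/\theta^2)^n\le\exp(d^{1-\eps+o(1)}).
\]
By Markov's inequality, $(w_\star,Z)$ is $(G,\negl)$-dominated.

Given $Z$, the learner is a one-pass learner on samples from $P_{w_\star}$. Since $n\le r^i$ for a constant $i$, Lemma~\ref{lem:chain} shows that $(w_\star,(Z,S_n))$ is $(2G,\negl)$-dominated. Now apply \eqref{eq:cap} with $\eta=d^{-2\kappa}=d^{-\eps/5}$.
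\end{proof}

We prove the proposition by induction. For $i=0$ we have $\err=0$ by \eqref{eq:psi}. Assume that it holds for $i$. For the rest of this appendix, fix a learner with $n\le r^{i+1}$ samples and a set $\mathcal B$ with $\sigma(\mathcal B)\ge e^{-J_{i+1}}$. We will find a probability measure $\mu$ on $\mathcal B$ with
\begin{equation}\label{eq:goal}
 \int\err\,d\mu\le\delta_{i+1},
\end{equation}
where $\delta_{i+1}$ is negligible and depends on neither the learner nor $\mathcal B$. Then $\mathcal B$ cannot be the set $\{\err>\delta_{i+1}\}$, which completes the induction.

\subsection{A regular prior}

We restrict $\mathcal B$ greedily, in the spirit of the density-restoring argument of \cite{gpw}. Start with the subspace $F=\{0\}$. Suppose that for some unit vector $u\perp F$, a fraction at least $e^{-k}$ of the current set satisfies $\ip uw^2>1/D$. Then keep only that part, and add $u$ to $F$. Since $|w|=1$, this can happen at most $D$ times.

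When the process stops, let $\Pi$ be the projection on $F$, and remove the points with $|\Pi w|>d^{-\kappa/2}$. By concentration on the sphere their measure is $\exp(-\Omega(d^{1-\kappa}))$, which is less than half of the measure that remains. Let $\mu$ be $\sigma$ conditioned on the resulting set. With $J=J_{i+1}+Dk+1$,
\begin{equation}\label{eq:regular}
 \mu\le e^J\sigma,\qquad |\Pi w|\le d^{-\kappa/2}\ \ \mu\text{-a.s.},\qquad
 \mu\big(\ip uw^2>|u|^2/D\big)\le2e^{-k}\ \ \text{for all }u\perp F .
\end{equation}

\begin{lemma}\label{lem:checkpoints}
Draw $w\sim\mu$, and run any $M$-bit learner on at most $r^{i+1}$ samples from $P_w$. Let $Z$ list its states at no more than $r$ prescribed times. Then $(w,Z)$ is $(d^{1-2\kappa},\negl)$-dominated.
\end{lemma}
\begin{proof}
Cut the stream at the prescribed times and at the multiples of $r^i$. Apply Lemma~\ref{lem:chain} to each of the at most $2r$ segments in turn. Since $J+2rG\le J_i-d^{1-3\kappa}/2$, the total error is at most $2r(\delta_i+\exp(-d^{1-3\kappa}/2))$.
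\end{proof}

This is the only use of the induction hypothesis.

\subsection{Reading the samples in continuous time}

Represent a sample from $Q$ as $\omega=(y,X\Pi,(W_s)_{0\le s\le1})$. Here $W$ is a standard Brownian motion in the $L\times d$ matrices with rows in $F^\perp$, and $X=X\Pi+W_1$. Let $\cF_s$ be generated by $y$, $X\Pi$ and the path up to time $s$.

\paragraph{The drift of the target.}
For $w$ in the support of $\mu$, let $\bar\alpha_s=\E[\nabla\psi_y(Xw)\mid\cF_s]\in\R^L$. By the Clark--Ocone formula,
\[
 \E[\psi_y(Xw)\mid\cF_s]=\E[\psi_y(Xw)\mid\cF_0]+\int_0^s\ip{\bar\alpha_{s'}}{dW_{s'}w}.
\]
The first term on the right has negligible $L^2$ norm, by \eqref{eq:hermite}, \eqref{eq:regular} and $K\to\infty$.

Define $N_s=1+\int_0^s\ip{\alpha_{s'}}{dW_{s'}w}$, where $\alpha_s=\bar\alpha_s\mathbf 1\{|\bar\alpha_s|_1\le B\}$ until $N$ first hits $\{1/B,B\}$, and $\alpha_s=0$ afterwards. Thus
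\[
 1/B\le N_s\le B,\qquad |\alpha_s|_1\le B,\qquad \E N_1=1 .
\]
By \eqref{eq:psi} and Jensen's inequality, $|\bar\alpha_s|_1$ has $L^k$ norm at most $B/2$. So the truncation changes $\bar\alpha_s$ negligibly in $L^2$. Without the stopping, $N_s$ would therefore differ from $1+\E[\psi_y^0(Xw)\mid\cF_s]\in[2/B,B/2]$ by a martingale of negligible $L^2$ norm. By Doob's inequality, stopping has negligible probability. Hence, uniformly in $w$,
\begin{equation}\label{eq:approx}
 \E\big(N_1-1-\psi_y(Xw)\big)^2+\sup_s\E|\alpha_s-\bar\alpha_s|^2=\negl .
\end{equation}

Let $\QQ$ be the law under which $w\sim\mu$, the samples $\omega_1,\dots,\omega_n$ and the extra randomness in $\hat S$ are independent. Write $\alpha_{t,s}$ and $N_{t,s}$ for the processes of sample $t$, and set $N_t=N_{t,1}$. Let $\PP$ have density $\prod_tN_t$ with respect to $\QQ$. By \eqref{eq:approx}, the law of $(w,(X_t,y_t)_t)$ under $\PP$ is within negligible total variation of the law with samples from $P_w$.

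\paragraph{The drift of the memory.}
Let $\cF_{t,s}$ be generated by $\omega_1,\dots,\omega_{t-1}$ and by $\omega_t$ up to time $s$. For a state $x$, put
\[
 q^x_{t,s}=\QQ(\hat S=x\mid\cF_{t,s})\in[2^{-M-1},1].
\]
Within step $t$, this martingale is the heat semigroup applied to a bounded function and evaluated at $W_{t,s}$. Therefore $dq^x=q^x\ip{b^x}{dW}$, where
\begin{equation}\label{eq:follmer}
 b^x_{t,s}=\frac1{1-s}\,\E_\QQ\big[W_{t,1}-W_{t,s}\mid\cF_{t,s},\ \hat S=x\big].
\end{equation}
This is F\"ollmer's drift; see \cite{lehec}. Write $b=b^{\hat S}$, and let $b_{t,s,l}\in F^\perp$ be its $l$-th row. Because the learner is one-pass, \emph{$b_{t,s}$ is a function of $S_{t-1}$, $\omega_t$ and $\hat S$ only}. By Girsanov's theorem, $d\widetilde W=dW-b\,ds$ defines a Brownian motion under $\QQ$ conditioned on $(w,\hat S)$.

\begin{lemma}\label{lem:drift}
The drift has the following properties.
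\begin{enumerate}
\item[(a)] Always, $(1-s)|b_{t,s}|^2\le2M+2$.
\item[(b)] For each $t,s,l$, we have $(1-s)|b_{t,s,l}|^2\le4d$ w.o.p.\ under $\QQ$.
\item[(c)] For every integer $p\ge1$, $\ \E_\QQ\big(\sum_t\int_0^1|b_{t,s}|^2ds\big)^p\le p!\,(2M+2)^p$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) By \eqref{eq:follmer}, $\sqrt{1-s}\,b_{t,s}$ is the mean of a law whose density with respect to a standard Gaussian is at most $2^{M+1}$. Its squared norm is at most twice the relative entropy of that law.

(b) By \eqref{eq:follmer} and Jensen's inequality, $\E_\QQ\exp((1-s)|b_{t,s,l}|^2/4)\le2^{d/2}$. Apply Markov's inequality.

(c) Condition on $\hat S=x$. Within each step, $\log q^x$ has drift $|b|^2/2$. Its jump when $(y_t,X_t\Pi)$ is revealed has nonnegative conditional mean, since that mean is a relative entropy. As $\log q^x\in[-M-1,0]$, the conditional expectation of the remaining integral of $|b|^2$ is at most $2M+2$ at all times. Write the $p$-th power as $p!$ times an integral over ordered times, and use this bound $p$ times.
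\end{proof}

\paragraph{Pairing the two drifts.}
Define
\[
 \beta_{t,s}=\ip{\alpha_{t,s}}{b_{t,s}w},\qquad \xi_{t,s}=\int_0^s\frac{\beta_{t,s'}}{N_{t,s'}}\,ds',\qquad \xi_t=\xi_{t,1},\qquad \Xi=\sum_t\xi_t .
\]

\begin{lemma}\label{lem:girsanov}
We have $\int\err\,d\mu\le2\,\PP(\Xi>G-1)+\negl$.
\end{lemma}
\begin{proof}
Fix $w$ and $x$. Let $\mathcal L$ be the running product of the densities $N$, and let $\Xi^x$ be the running value of $\Xi$ computed with $b^x$. By It\^o's formula, the drift of $q^x\mathcal L$ under $\QQ$ is $q^x\mathcal L\,d\Xi^x$. Between steps only $q^x$ jumps, and its jump has conditional mean zero. So $q^x\mathcal Le^{-\Xi^x}$ is a nonnegative local martingale started at $\hat Q(x)$. It follows that
\[
 \E_\PP\big[\mathbf 1\{\hat S=x\}e^{-\Xi}\mid w\big]\le\hat Q(x).
\]
Consequently,
\[
 \PP(S=x\mid w)\le2\,\PP(\hat S=x\mid w)\le e^G\hat Q(x)+2\,\PP(\hat S=x,\ \Xi>G-1\mid w).
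\]
Sum the excess over $x$, integrate over $w$, and pass from $\PP$ to samples from $P_w$.
\end{proof}

\subsection{Replacing most samples by noise}

Fix an even integer $p$, and let $T\subset\{1,\dots,n\}$ have at most $p$ elements. A \emph{$T$-test} is a product $ch$ of two random variables bounded by $d^{O(1)}$, such that
\begin{itemize}
\item $c$ is a function of $\hat S$ and $(S_{t-1},\omega_t)_{t\in T}$;
\item $h$ is a function of $w$ and $(\omega_t)_{t\in T}$.
\end{itemize}

\begin{lemma}\label{lem:hybrid}
Every $T$-test satisfies $\E_\PP[ch]=\E_\QQ\big[ch\prod_{t\in T}N_t\big]\pm\negl$.
\end{lemma}
\begin{proof}
We use a hybrid argument. Let $\tilde h=h\prod_{t\in T}N_t$, and let $\mathcal L_{<t}$ be the product of the $N_{t'}$ with $t'<t$ and $t'\notin T$. The difference of the two expectations telescopes to
\[
 \sum_{t\notin T}\E_\QQ\big[c\,\tilde h\,\mathcal L_{<t}\,(N_t-1)\big].
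\]
Fix $t\notin T$, condition on the samples indexed by $T$, and work under the law with density $\mathcal L_{<t}$. Let $Z$ consist of $S_{t-1}$ and of the states $S_{t'-1}$ with $t'\in T$ and $t'<t$. Let $\nu_Z$ be the posterior of $w$ given $Z$.

The variable $c$ is determined by $Z$, the samples from time $t$ on, and the extra randomness in $\hat S$. The last two are independent of $(w,Z)$. By \eqref{eq:approx}, the $t$-th term is therefore bounded in absolute value by
\[
 d^{O(1)}\,\E\Big|\int\tilde h(w)\,\psi_{y_t}(X_tw)\,\nu_Z(dw)\Big|+\negl .
\]
By \eqref{eq:hermite}, the second moment of this integral is at most $d^{O(1)}\E|\ip w{w'}|^K$, where $w$ and $w'$ are independent draws from $\nu_Z$.

With the samples in $T$ frozen, the states are still those of an $M$-bit learner. By Lemma~\ref{lem:checkpoints} and \eqref{eq:approx}, the pair $(w,Z)$ is $(d^{1-2\kappa},\negl)$-dominated. By \eqref{eq:cap}, $|\ip w{w'}|\le d^{-\kappa/2}$ w.o.p. Since $K\to\infty$, every term of the sum is negligible.
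\end{proof}

\subsection{Controlling the moments}

Define
\[
 u_t=\int_0^1\beta_{t,s}\,ds,\qquad
 v_t=\int_0^1\sqrt{1-s}\,\sum_l|\alpha_{t,s,l}|\ip{b_{t,s,l}}w^2\,ds,\qquad V=\sum_tv_t .
\]
The Cauchy--Schwarz inequality, in $s$ and then in $l$, gives
\begin{equation}\label{eq:cs}
 \Big(\int_0^1|\beta_{t,s}|\,ds\Big)^2\le2Bv_t,\qquad\text{so that}\qquad u_t^2\le2Bv_t,\qquad \sup_s\xi_{t,s}^2\le2B^3v_t .
\end{equation}
Expand the inner products in coordinates and use Lemma~\ref{lem:drift}(a). Each of $u_t$, $v_t$ and $\xi_t$ is then an integral, against the finite measure $(1-s)^{-1/2}ds$, of a sum of $d^{O(1)}$ many $\{t\}$-tests. So Lemma~\ref{lem:hybrid} applies to any product of $p$ of these variables.

The next lemma is where the factor $L$ in the memory bound is gained.

\begin{lemma}\label{lem:V}
Under both $\QQ$ and $\PP$, we have $\|V\|_p\le d^{1-6\kappa+o(1)}$.
\end{lemma}
\begin{proof}
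Since $v_t\ge0$ and $N_t\le B$, Lemma~\ref{lem:hybrid} gives $\E_\PP V^p\le B^p\,\E_\QQ V^p+\negl$. It suffices to work under $\QQ$, where $w$ is independent of $b$. Set
\[
 \bar v_t=\int_0^1\sqrt{1-s}\,\sum_l|\alpha_{t,s,l}|\min\Big\{|b_{t,s,l}|^2,\frac{4d}{1-s}\Big\}\,ds\le8Bd .
\]
By \eqref{eq:regular} and Lemma~\ref{lem:drift}(a,b), the variable $(v_t-\bar v_t/D)_+$ is polynomially bounded and has negligible mean. It remains to bound $\sum_t\bar v_t$.

We claim that for distinct $t_1,\dots,t_j$ with $j\le p$, and for any $s_1,\dots,s_j$ and $l_1,\dots,l_j$, w.o.p.
\begin{equation}\label{eq:claim}
 \int\prod_{e=1}^j|\alpha_{t_e,s_e,l_e}|\,\mu(dw)\le4(B/L)^j .
\end{equation}
Condition on the labels, and stack the matrices $X_{t_e}$ into one Gaussian matrix $X$. Let $f(z^1,\dots,z^j)=\prod_e|\partial_{l_e}\psi_{y_{t_e}}(z^e)|$. By \eqref{eq:psi}, $\|f\|_1\le(B/L)^j$ and $\|f\|_k\le B^j$. Since the samples are independent, the left side of \eqref{eq:claim} is at most a conditional expectation of $\int f(Xw)\mu(dw)$. Its $k$-th moment is thus at most
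\[
 \int\E\big[f(Xw_1)\cdots f(Xw_k)\big]\,\mu^{\otimes k}(dw_1,\dots,dw_k).
\]
By \eqref{eq:cap}, all pairwise overlaps are at most $d^{-\kappa/2}$ outside a set of measure $\exp(-\Omega(d^{1-\kappa}))$. On that set the integrand is at most $B^{jk}$ by H\"older's inequality, so it contributes less than $(B/L)^{jk}$. Off that set, \eqref{eq:cdp} bounds the integrand by $\|f\|_{1+\eta}^k$ with $\eta=kd^{-\kappa/2}$. Interpolation between $L^1$ and $L^2$ gives
\[
 \|f\|_{1+\eta}\le(B/L)^jL^{2j\eta}=(1+o(1))(B/L)^j .
\]
So the left side of \eqref{eq:claim} has $L^k$ norm at most $2(B/L)^j$, which proves the claim.

Integrate first over $w$, and then use \eqref{eq:claim} and Lemma~\ref{lem:drift}(c). This gives
\[
 \sum_{t_1,\dots,t_j\text{ distinct}}\E_\QQ\prod_e\bar v_{t_e}\le4(B/L)^j\,j!\,(2M+2)^j+\negl .
\]
Finally, expand $(\sum_t\bar v_t)^p$ and bound each repeated factor by $8Bd$. We obtain
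\[
 \|V\|_p\le d^{o(1)}\,\frac{M/L+d}D\le d^{1-6\kappa+o(1)}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:Xi}
Under $\PP$, we have $\|\Xi\|_p\le d^{1-6\kappa+o(1)}$.
\end{lemma}
\begin{proof}
Call a random variable \emph{small} if its $L^p$ norm is at most $d^{1-6\kappa+o(1)}$. By \eqref{eq:cs} and Lemma~\ref{lem:V}, the Euclidean norms of the vectors $(u_t)_t$, $(\xi_t)_t$ and $(N_t\xi_t)_t$ are small under both laws.

\emph{Step 1: $\sum_tu_t$ is small under $\QQ$.} Let $t_1,\dots,t_p$ be distinct, and expand $u_{t_1}\cdots u_{t_p}$ into tests. The factors that involve $b$ do not depend on $w$. Each test therefore has expectation at most
\[
 d^{O(1)}\,\E_\QQ\Big|\int\alpha_{t_1,s,l}\,h\,d\mu\Big|
\]
in absolute value, where $h$ is polynomially bounded and does not depend on $\omega_{t_1}$. By \eqref{eq:approx} and Jensen's inequality, we may replace $\alpha_{t_1,s,l}$ by $\partial_l\psi_{y_{t_1}}(X_{t_1}w)$, up to a negligible error. This function has no Hermite component of degree below $K$. By \eqref{eq:hermite} and \eqref{eq:cap}, the second moment of the resulting integral is at most
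\[
 d^{O(1)}\iint|\ip w{w'}|^K\,\mu(dw)\mu(dw')=\negl .
\]
Thus $\E_\QQ\Delta_p((u_t)_t)$ is negligible, and Lemma~\ref{lem:distinct} concludes this step.

\emph{Step 2: $\sum_tN_t\xi_t$ is small under $\QQ$.} Condition on $(w,\hat S)$. Then $dN_{t,s}=\beta_{t,s}\,ds+\ip{\alpha_{t,s}}{d\widetilde W_{t,s}w}$, and integration by parts gives
\[
 \sum_tN_t\xi_t=\sum_tu_t+\sum_t\int_0^1\xi_{t,s}\beta_{t,s}\,ds+\sum_t\int_0^1\xi_{t,s}\ip{\alpha_{t,s}}{d\widetilde W_{t,s}w}.
\]
The first sum is small by Step 1. By \eqref{eq:cs}, the second is at most $2B^2V$ in absolute value. The third is a continuous martingale with quadratic variation at most $2B^5V$. Both are small, by Lemma~\ref{lem:V} and the Burkholder--Davis--Gundy inequality.

\emph{Step 3: return to $\PP$.} By Lemma~\ref{lem:hybrid},
\[
 \E_\PP\Delta_p\big((\xi_t)_t\big)=\E_\QQ\Delta_p\big((N_t\xi_t)_t\big)\pm\negl .
\]
By Step 2 and Lemma~\ref{lem:distinct}, the right side is at most $d^{p(1-6\kappa)+o(1)}$. Applying Lemma~\ref{lem:distinct} to $(\xi_t)_t$ under $\PP$ shows that $\Xi$ is small.
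\end{proof}

By Lemma~\ref{lem:Xi} and Markov's inequality, $\PP(\Xi>G-1)\le d^{-p\kappa/2}$ for all large $d$, uniformly in the learner and in $\mathcal B$. This holds for every fixed even $p$, so the probability is negligible. Lemma~\ref{lem:girsanov} now gives \eqref{eq:goal}. This proves Proposition~\ref{prop:key}, and with it Theorem~\ref{thm:main}. \qed

\section{Proof of Theorem~\ref{thm:attention}}\label{app:attention}

\subsection{The softmax head}

\begin{lemma}\label{lem:head}
Let $z\sim\mathcal N(0,I_\ell)$. The function $g_0$ is even, has mean zero and is bounded by one. It satisfies
\[
 |\nabla g_0(z)|_1\le4(\log\ell)|z|_\infty,\qquad \E|\partial_lg_0|=O\big(\ell^{-1}\log^{3/2}\ell\big).
\]
Moreover, there is an absolute constant $c>0$ such that, for large $\ell$,
\[
 \E g_0^2\ge c,\qquad \lambda:=\E\Big[g_0(z)\sum_ja_jz_j^2\Big]\ge c\log\ell .
\]
\end{lemma}
\begin{proof}
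Let $A$ be the attention matrix, and let $\bar A_j=\ell^{-1}\sum_iA_{ij}$. Then $\bar A$ is a probability vector, even in $z$, and $g_0=\ip{\bar A}a$. By exchangeability $\E\bar A_j=1/\ell$, so $\E g_0=0$.

The derivative of $(Aa)_i$ in the logit $(i,j)$ is $A_{ij}(a_j-(Aa)_i)$. Hence
\[
 |\partial_lg_0|\le2(\log\ell)|z|_\infty\,(1/\ell+\bar A_l).
\]
Both gradient bounds follow, the second by exchangeability.

Define $\tau\sim\sqrt{2\log\ell}$ by $\Pr(z_1>\tau)=1/\ell$, and let $Y=\sum_j\min\{1,\ell^{z_j-\tau}\}$. The Gaussian density $\varphi$ satisfies $\varphi(\tau-u)\le\varphi(\tau)e^{\tau u}$ and $\ell\varphi(\tau)\sim\tau$. Therefore
\[
 \E Y\le1+\frac{\ell\varphi(\tau)}{\log\ell-\tau}=1+o(1).
\]
With probability at least $1-1/e-1/8-o(1)\ge1/3$, three events hold together: the largest coordinate $z_{j^*}$ exceeds $\tau$; $Y\le8$; and at least $\ell/8$ coordinates exceed $1$. In that case each row with $z_i\ge1$ has $A_{ij^*}\ge1/Y$, so $\bar A_{j^*}\ge1/64$.

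By exchangeability, neither $\E g_0^2$ nor $\lambda$ changes if $a$ is permuted uniformly at random. Then $\E a_ia_j=-1/(\ell-1)$ for $i\ne j$, which gives
\[
 \E g_0^2=\frac\ell{\ell-1}\Big(\E|\bar A|^2-\frac1\ell\Big),\qquad
 \lambda=\frac\ell{\ell-1}\Big(\E\sum_j\bar A_jz_j^2-1\Big).
\]
Keeping only the term $j^*$ proves both lower bounds.
\end{proof}

In particular $g_0$ has SIE $2$, the product $g$ has SIE $2H$, and $\E g^2\ge c^H$.

\subsection{The lower bound}

For binary labels, $\phi_y=yg/4$, and Assumption~\ref{as:link} follows from Lemma~\ref{lem:head}. The blocks are independent, so Lemma~\ref{lem:bks} applied to one block gives
\[
 \Lambda_K\le\|g_0^{\le K}\|_2^{2H}\le d^{o(1)}L^{-H}.
\]
Theorem~\ref{thm:main}, with $\eps/2$ in place of $\eps$, proves (a).

For Gaussian noise and $H=1$, condition the law of $y$ given $z$ on $|y|\le\log^{3/4}d$. This changes the law of the stream negligibly in total variation. The new conditional densities at any two values of $z$ have ratio at most $\exp(O(\log^{3/4}d))=d^{o(1)}$. Their logarithmic derivative in $z_l$ is at most $O(\log d)|\partial_lg|$ in absolute value. So Assumption~\ref{as:link} holds, and the same argument applies.

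\subsection{The upper bounds}

Write $m=\ip w{w_\star}$. Stored numbers are rounded to precision $d^{-C}$ for a large constant $C$. This takes $O(\log d)$ bits per number, and makes the total rounding error smaller than every error term below. Let $\mathcal T$ be a $1/d$-net of the sphere with $\log|\mathcal T|=O(d\log d)$. Decomposing each token along $w_\star$ and its orthogonal complement gives
\begin{equation}\label{eq:spike}
 \E\big[g_0(X^{(h)}w_\star)\,U_h\big]=\lambda\,w_\star w_\star^\top .
\end{equation}

\paragraph{Part (b).}
Store $n=\lceil d\log^2d\rceil$ samples, and maximize $n^{-1}\sum_ty_tg(X_tw)$ over $w\in\mathcal T$. The terms are sub-Gaussian. With probability $1-o(1)$, the objective is therefore uniformly within $o(1)$ of its mean, which is $\sum_{j\ge2}\|g^{=j}\|_2^2m^j\le m^2\|g\|_2^2$. At the net point nearest to $w_\star$, this mean is at least
\[
 \|g\|_2^2-(1-m)\,\E|\nabla g|^2=\|g\|_2^2-o(1).
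\]
Since $\|g\|_2^2\ge c^H$, the maximizer has $m^2=1-o(1)$.

\paragraph{Part (c).}
We use the drift and martingale decomposition of \cite{benarous}. Let
\[
 \zeta=\big(\ell(d\ell)^{H-1}\big)^{-1/2},\qquad \gamma=\frac\zeta{d\log^2d},\qquad n=\Big\lceil\frac{d\log^3d}{\zeta^2}\Big\rceil=\tilde O(d^HL^H).
\]
The quantity $\E f_w^2$ is constant on the sphere. By \eqref{eq:spike}, the population loss is a constant minus $2\lambda^H\zeta m^2$.

Since $\sum_ja_j=0$, the function $f_w$ and its derivatives along unit vectors have bounded $L^2$ norms. They are polynomials in $X$ of bounded degree. By hypercontractivity, $\ip\Gamma{w_\star}$ and $|\Gamma|/\sqrt d$ have bounded moments of each fixed order. One step maps $m$ to $m'=(m-\gamma\ip\Gamma{w_\star})(1+\gamma^2|\Gamma|^2)^{-1/2}$, so
\[
 \E[m'-m\mid w]=4\gamma\zeta\lambda^Hm(1-m^2)+O\big(\gamma^2d(|m|+\gamma)\big),\qquad \E[(m'-m)^2\mid w]=O(\gamma^2).
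\]
We have $n\gamma^2=O(1/(d\log d))$. By Doob's inequality, with probability $1-o(1)$ the martingale part of $m_t$ stays below $d^{-1/2}\log^{-1/3}d$ in absolute value up to time $n$. Also $|m_0|\ge d^{-1/2}\log^{-1/4}d$ with probability $1-o(1)$. By symmetry, take $m_0>0$.

Fix a small $\eta>0$, and let $\bar m_t$ be $m_t$ minus its martingale part. Since $\lambda\to\infty$, the drift is at least $2\gamma\zeta m$ on $[m_0/2,1-\eta]$. So $\bar m_t$ grows by a factor of at least $1+\gamma\zeta$ per step until $m_t>1-\eta$. This happens before time $n$, because $n\gamma\zeta\ge\log d$. From then on $\bar m_t$ can decrease only at steps where $m_t>1-\eta$, and only by $o(1)$ per step. Hence $m_n\ge1-2\eta$.

\paragraph{Part (d).}
For $H=1$ this is part (c), so let $H\ge2$. Take $n=\lceil dL^H\log^2d\rceil$, and accumulate the tensor $\sum_ty_t\,U_{t,1}\otimes\dots\otimes U_{t,H}$, which has $d^{2H}$ entries. Use it to maximize, over $w\in\mathcal T$, the average of
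\[
 Y_t(w)=y_t\prod_{h=1}^H\frac{w^\top U_{t,h}w}{\sqrt\ell}.
\]
By \eqref{eq:spike}, $\E Y_t(w)=\ell^{-H/2}(\lambda m^2)^H$. By hypercontractivity, $\|Y_t(w)\|_p=O(p^H)$ for $p\ge2$.

Rosenthal's inequality \cite{pinelis} bounds the $L^p$ norm of a sum of $n$ independent centered copies of $Y$ by $O(\sqrt{pn}\,\|Y\|_2+p\,n^{1/p}\|Y\|_p)$. Take $p=\lceil d\log d\rceil$, so that $|\mathcal T|^{1/p}=O(1)$. The expected largest deviation of the average over $\mathcal T$ is then
\[
 O\big(\sqrt{p/n}+p^{H+1}/n\big)=o(L^{-H/2}),
\]
where we used $L\ge d^{2H}$ and $H\ge2$. The maximizer therefore has $m^2\to1$ in probability. \qed

\end{document}
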